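# A Sharp Sampling Threshold for Matrix Completion with Nonnegative Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how few uniformly random entries can identify an $m\times n$ matrix, $m\le n$, among all products of nonnegative matrices with inner dimension $r$. For a matrix of rank $r$, the rank constraint alone needs $r$ entries in every column. Let $r\to\infty$, let $m$ be at least $r^2$ and at most polynomial in $r$, and let $\ln n=o(\sqrt r)$. We show that the best-case threshold with nonnegative factors is
$$(\ln 2)^2\,\frac{r}{\ln(rn/m)}$$
entries per column. Below it, with high probability, no matrix is identified. Above it, a suitable matrix of rank $r$ is. For exponentially wide matrices the count can fall to order $\sqrt r$, and no shape with $m\ge r$ permits a smaller order. We also find the sharp threshold for random factors of density $k/r$, where $k=o(\sqrt r)$ and $\ln n=k^{o(1)}$. All results concern exact data and global minimizers.

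## 1 Introduction

This paper studies the number of samples needed for the following property.

**Definition 1 (Recovery with nonnegative factors).** Let $M\in\mathbb R^{m\times n}$ have nonnegative rank at most $r$. A set $\Omega\subset[m]\times[n]$ *determines* $M$ if $XY=M$ for all nonnegative $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{r\times n}$ whose product agrees with $M$ on $\Omega$.

Equivalently, $M$ is returned by every global minimizer of the nonnegative matrix factorization/completion model
$$\text{NMFC:}\qquad \min\big\{\|\mathcal P_\Omega(XY-M)\|_F^2:\ X\in\mathbb R_+^{m\times r},\ Y\in\mathbb R_+^{r\times n}\big\},\tag{1}$$
where $\mathcal P_\Omega$ keeps only the entries in $\Omega$. Xu, Yin, Wen and Zhang [17] gave an algorithm for (1). Their experiments indicate that nonnegative factors improve on low-rank matrix completion (LRMC), and they left recovery guarantees open. We ask how large the improvement can be.

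The baseline is simple. If $M$ has rank $r$ and one column has fewer than $r$ samples, some nonzero vector in the column space vanishes on those samples. Adding it to that column gives another completion of rank at most $r$.

Requiring the *entries* of the completion to be nonnegative changes little. Suppose each column has at most $b\le r/2$ samples. Interpolate their square roots by a polynomial of degree less than $b$ in the row index, and square it. This gives a nonnegative completion of rank at most $2b-1<r$, and any unsampled entry can then be increased. A saving of more than a constant factor must therefore come from nonnegativity of the *factors*.

Throughout, $m\le n$, each entry belongs to $\Omega$ independently with probability $p$, and $d=pm$ is the expected number of samples per column. Limits are taken as $r\to\infty$, and "whp" means with probability tending to one. Fix $\alpha\ge2$ and $0<\varepsilon\le1/2$, and put
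$$d_*=\frac{(\ln2)^2\,r}{\ln(rn/m)}.\tag{2}$$
We prove three results.

* Let $r^2\le m\le r^\alpha$ and $\ln n=o(\sqrt r)$. If $d\le(1-\varepsilon)d_*$, whp no matrix is determined. If $d\ge(1+\varepsilon)d_*$, a suitable fixed matrix of rank $r$ is determined whp (Corollary 3.1).
* For $r^2\le m\le r^\alpha$ and $n\le e^r$, the best possible $d$ has order $r/\ln(rn/m)+\ln n$. Over all shapes with $m\ge r$, its smallest order is $\sqrt r$ (Corollary 3.2).
* Let the factors have random supports of density $k/r$, with $m\ge r^2$, $k=o(\sqrt r)$ and $\ln n=k^{o(1)}$. Whatever their positive entries are, the threshold is $(\ln2)^2r/\ln(k^2n/m)$, and above it the factors are recovered too (Theorem 3.2).

In these ranges, the largest saving over LRMC is thus a factor of order $\ln r$ for square matrices and of order $\sqrt r$ for very wide ones.

### 1.1 Related Results

Recovery guarantees for LRMC go back to Candès and Recht [4] and Candès and Tao [5]. The recent papers [9, 18] obtain the optimal order $\mu rn\ln n$ for square matrices of incoherence $\mu$. These guarantees apply to (1), but they cannot go below $r$ samples per column. Soni, Jain, Haupt and Gonella [16] bound the estimation error for sparse factors using a sparsity penalty. Model (1) has no such penalty, so dense competing factors must also be excluded.

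Uniqueness of a fully observed nonnegative factorization is studied in [7, 11], among many other papers. The closest work on missing entries is by Kubjas and Metsälampi [12]. They study the existence of completions, mostly for $r\le3$, characterize uniqueness for $r=1$, and leave uniqueness for $r\ge2$ open.

Several of our tools come from other subjects. The isolating sets of Section 2 are the radio schedules of Alon, Bar-Noy, Linial and Peleg [1], whose worst-case length has order $\Delta\ln\Delta$ at maximum degree $\Delta$. The hashing construction and the constant $(\ln2)^2$ are familiar from Bloom filters [3]. Mézard and Toninelli [14] proved that this constant is optimal in two-stage group testing, using a correlation inequality followed by averaging. We use the same device. The sequential exposure in Lemma 3.3 is similar in spirit to the group testing converse in [6].

The passage from nonnegative factorizations to rectangle covers is classical [19], as is the connectivity criterion for rank-one completion [8]. Lemma 3.1 follows the general idea of the container method [2, 15]. The main work here is to show that one planted cover is the *only* cover of its size, although competing rectangles may be chosen after seeing the samples.

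### 1.2 Organization

Section 2 constructs completions of small nonnegative rank and derives the lower bounds. Section 3 proves the matching recovery results, first for wide matrices and then for random factors. Section 4 concludes.

## 2 Construction and Lower Bounds

### 2.1 Background: probabilistic tools

We use the standard Chernoff bounds. In particular, a binomial variable $Z$ satisfies
$$\mathbb P\big(Z\ge(1+\gamma)\mathbb EZ+x/\gamma\big)\le e^{-x}\qquad(0<\gamma\le1).\tag{3}$$
Let $\Gamma$ contain each element of $I\times J$ independently with probability $\pi$, where $|I|,|J|\le N$. By (3) and a union bound, with probability $1-O(N^{-2})$,
$$|\Gamma\cap(A\times B)|\le(1+\gamma)\pi|A||B|+\frac2\gamma(|A|+|B|)\ln N\quad\text{for all }A\subset I,\ B\subset J.\tag{4}$$

Harris's inequality [10] says that increasing events in independent Bernoulli variables occur together with probability at least the product of their probabilities. McDiarmid's inequality [13] concerns a function of $b$ independent variables, each of which can change it by at most one. Such a function exceeds its mean by $x$ with probability at most $e^{-2x^2/b}$.

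Finally, put $f(x)=-\ln(1-e^{-x})$ and $f(0)=\infty$. This function is decreasing, and a set of $z$ entries contains a sample with probability at least $e^{-f(pz)}$. Moreover,
$$xf(x)\le(\ln2)^2\qquad(x>0).\tag{5}$$
Indeed, with $y=e^{-x}$ the left side is $\ln y\,\ln(1-y)$, which is symmetric about $1/2$. Its derivative has the sign of $(1-y)\ln(1-y)-y\ln y$, which is concave on $[0,1/2]$ and vanishes at both ends.

### 2.2 Main Construction

Write $\Omega_j=\{i:(i,j)\in\Omega\}$. A set $F\subset[m]$ *isolates* the sample $(i,j)$ if $F\cap\Omega_j=\{i\}$.

Suppose that every positive sample is isolated by one of $F_1,\dots,F_q$. Let column $u$ of $X$ be the indicator of $F_u$. Assign each positive sample $(i,j)$ to one set $F_u$ that isolates it, and put $Y_{uj}=M_{ij}$. Set all other entries of $Y$ to zero. Then $XY$ agrees with $M$ on $\Omega$, so the data have a completion of nonnegative rank at most $q$.

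**Theorem 2.1.** *Let $n\ge3$. Consider nonnegative data with at most $b\ge1$ samples in each column and at most $\Delta\ge1$ positive samples in each row.*

*(i) There is a completion of nonnegative rank at most $7b\ln n$.*

*(ii) If $n$ and $b/\ln n$ are sufficiently large in terms of $\varepsilon$, there is one of nonnegative rank at most*
$$(1+\varepsilon)\frac{b\ln(\Delta\ln n)}{(\ln2)^2}+O(\ln^2n).$$

*Proof.* (i) A random set containing each row with probability $1/b$ isolates a given sample with probability at least $1/(eb)$. There are at most $n^2$ samples. Hence $\lfloor2eb\ln n\rfloor+1\le7b\ln n$ independent sets isolate all of them with positive probability.

(ii) We may assume $\Delta\le n$. Fix a small $\gamma>0$ and put
$$w=\Big\lceil\frac b{\ln2}\Big\rceil,\qquad \kappa=\Big\lceil\frac{\ln(\Delta\ln n)}{-\ln(1/2+3\gamma)}\Big\rceil,\qquad h=\lceil\ln n\rceil.$$
By assumption we may take $h/w\le\gamma^2$. Choose $\kappa$ independent uniform maps $\varphi:[m]\to[w]$, and take their $\kappa w$ fibers as the first sets. Call a row *bad* if one of its positive samples is isolated by no fiber.

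We have $\mathbb E|\varphi(\Omega_j)|\le w(1-(1-1/w)^b)\le(1+\gamma)w/2$. Let $\mathcal E$ be the event that $|\varphi(\Omega_j)|\le(1/2+\gamma)w$ for all maps and columns. McDiarmid's inequality gives $\mathbb P(\mathcal E)\ge1-\kappa ne^{-\gamma^2b/2}\ge1/2$.

Fix a set $I$ of $h$ rows and a positive sample $(i,j_i)$ in each. Condition on the values of all maps outside $I$. Unless $\mathcal E$ has already failed, every set $\varphi(\Omega_{j_i}\setminus I)$ has size at most $(1/2+\gamma)w$.

Suppose that the fibers of one map $\varphi$ isolate none of these $h$ samples. Let $J\subset I$ consist of the rows that repeat the value of an earlier row of $I$. Let $J'\subset I\setminus J$ consist of the rows whose value is repeated later, so $|J'|\le|J|$. Every remaining row satisfies $\varphi(i)\in\varphi(\Omega_{j_i}\setminus I)$. For given $J$ and $J'$, this has probability at most
$$(1/2+\gamma)^{h-|J|-|J'|}(h/w)^{|J|}\le(1/2+\gamma)^{h-|J|-|J'|}\gamma^{|J|+|J'|}.$$
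The sum over $J$ and $J'$ is at most $(1/2+3\gamma)^h$. The maps are independent, and there are at most $\Delta^h$ choices of samples. Therefore
$$\mathbb P(\mathcal E\text{ holds and all rows of }I\text{ are bad})\le\Delta^h(1/2+3\gamma)^{\kappa h}\le(\ln n)^{-h}.$$

Let $Z_j$ count the bad rows in $\Omega_j$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal E}Z_j(Z_j-1)\cdots(Z_j-h+1)\big]\le(b/\ln n)^h.$$
With $b'=h+e^2b/\ln n$, Markov's inequality gives $\mathbb P(\mathcal E,\ Z_j\ge b')\le e^{-2h}\le n^{-2}$. So some choice of maps has $Z_j\le b'$ for every $j$.

Apply the construction in (i) to the bad rows alone. It isolates their samples with $7b'\ln n=O(b+\ln^2n)$ further sets. The total is $\kappa w+O(b+\ln^2n)$, which gives the claim for small $\gamma$ and large $n$. ∎

### 2.3 Lower Bounds

Suppose that the data have a completion of nonnegative rank less than $r$ and that some entry is unsampled. The spare rank-one term can increase that entry arbitrarily, so the matrix is not determined. Note also that if $\Omega$ determines $M$, so does every larger set.

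**Theorem 2.2.** *In each of the following cases, whp $\Omega$ determines no matrix.*

*(a) $r^2\le m\le r^\alpha$, $\ln n=o(\sqrt r)$ and $d\le(1-\varepsilon)d_*$.*

*(b) $m\ge r$ and $d\le\sqrt r/17$.*

*(c) $r^2\le m\le r^\alpha$, $n\le e^r$ and $d\le\frac1{200\alpha}\big(r/\ln(rn/m)+\ln n\big)$.*

*Proof.* When $m\le r^\alpha$, we have $\ln n\le\alpha\ln(rn/m)$.

In (a) we may take $d=(1-\varepsilon)d_*$, so that $d/\ln n\to\infty$. Whp Theorem 2.1(ii) applies to all nonnegative data on $\Omega$, with $b=(1+o(1))d$ and $\Delta=2dn/m$. Since $\Delta\ln n=O(rn/m)$, it gives nonnegative rank at most $(1-\varepsilon^2+o(1))r<r$.

In (b) and (c), we have $p\le1/2$. Suppose first that $d\le\frac14\ln n$. Each column is unsampled with probability at least $e^{-2d}\ge n^{-1/2}$, so whp some column is unsampled. If $M=XY\ne0$, adding the all-ones vector to that column of $Y$ gives another completion. If $M=0$, one positive entry in that column does so.

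Now suppose that $\ln n<4d$. By (3), whp every column has at most $2d+2\ln n\le10d<m$ samples. Theorem 2.1(i) gives nonnegative rank at most $70d\ln n$. In (b), this is at most $280d^2<r$. In (c), the hypothesis and $\ln n<4d$ imply $d\le r/(100\alpha\ln(rn/m))$, so it is at most $0.7r$. ∎

## 3 Recovery Results

### 3.1 Conventions and Parameters

Both constructions use the fact that nonnegative terms cannot cancel. If $XY$ fits the data, every rank-one term of $XY$ vanishes at every sampled zero.

We write $x\sim y$ for $x=(1+o(1))y$, uniformly in all indices. We put $\delta=\varepsilon/100$, so that
$$\frac{1+o(1)}{(1-3\delta)(1+\varepsilon)}\le1-0.6\varepsilon.\tag{6}$$

### 3.2 Wide Matrices

**Theorem 3.1.** *Let $r^2\le m\le r^\alpha$ and $\ln m=o(\ln n)$. There is a $0/1$ matrix $M$, with rank and nonnegative rank equal to $r$, that is determined whp whenever*
$$d\ge\max\Big\{(1+\varepsilon)\frac{(\ln2)^2r}{\ln n},\ C\ln n\Big\}.$$
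*Here $C\ge1$ depends only on $\varepsilon$.*

*Proof.* Choose $A_1,\dots,A_r\subset[m]$ by including each row in each set independently with probability $\delta$. Whp $|A_t|\sim\delta m$, each row lies in $\sim\delta r$ of the sets, and for all nonempty $T\subset[r]$ and all $F\subset[m]$,
$$\Big|\bigcap_{t\in T}A_t\Big|\le2\delta^{|T|}m+2|T|\ln r,\tag{7}$$
$$\sum_{t\in T}|F\cap A_t|\le2\delta|F||T|+2(|F|+|T|)\ln m.\tag{8}$$
These follow from (3) and (4). The indicator vectors of the sets are linearly independent whp, since each lies in the span of its predecessors with probability at most $(1-\delta)^{m-r}$.

Fix such sets. Let every column of $M$ be the indicator of some $A_t$, and call $t$ its *type*. Use each type at least $\lfloor n/r\rfloor$ times. Then $M$ has rank and nonnegative rank $r$.

For any sets $F_1,\dots,F_r\subset[m]$, define the *cost* of a pair $(i,t)$ with $i\in A_t$ by
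$$c(i,t)=\sum_{u:\,i\in F_u}f\big(p|F_u\setminus A_t|\big).$$
First, we claim that some pair has cost at most $(1-\varepsilon/2)\ln n$, unless the $F_u$ are the $A_t$ in some order.

Call $F$ *thin* if $|F|\le mr^{-1/4}$ and *fat* otherwise. Call it *close* to $t$ if $|F\setminus A_t|\le mr^{-1/3}$. The hypothesis gives $d\ge\sqrt r/2$. Hence the sets that are not close to $t$ contribute at most $rf(r^{1/6}/2)\le1/r$ to $c(i,t)$.

By (7), a set close to $z\ge1$ different indices has size at most $2\delta^zm+2zmr^{-1/3}$. A fat set therefore cannot be close to $\lceil\ln r\rceil$ indices. If it is close to exactly $z\ge2$ indices, then
$$z|F|\le4\delta^2m+o(m)<\delta m/2.\tag{9}$$
Call $F$ *principal* for $t$ if it is close to $t$ and $|F|>\delta m/2$. By (9), it is then close to no other index. Choose one principal set for every index that has one, and let $U$ be the set of remaining indices. Exactly $|U|$ sets are unchosen. Let $s$ of them be thin.

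Suppose $U=\emptyset$. Renumber so that $F_t$ is principal for $t$, and take $t$ with $F_t\ne A_t$. If there is an $i\in A_t\setminus F_t$, then $c(i,t)\le1/r$. Otherwise $F_t\supsetneq A_t$, and every $i\in A_t$ has $c(i,t)\le f(p)+1/r=O(\ln m)=o(\ln n)$.

Suppose $U\ne\emptyset$. Start with the $\sim\delta m|U|$ pairs $(i,t)$ such that $t\in U$ and $i\in A_t$. Delete $(i,t)$ if $i$ lies in a fat set close to $t$, or in a thin set $F$ with $|F\cap A_t|>3\delta|F|$. The deletions are bounded as follows.

* A chosen set deletes nothing.
* An unchosen fat set deletes at most $\delta m/2$ pairs, by (9) and the definition of $U$.
* For a thin set $F$, apply (8) to $T=\{t:|F\cap A_t|>3\delta|F|\}$. It deletes at most $|F||T|\le(2/\delta)(|F|+r)\ln m=o(m)$ pairs.

The remaining set $G$ has size at least $(1-o(1))\delta m(|U|+s)/2$. In particular, it is nonempty and $|G|\ge(1-o(1))\delta ms$. By (5), one nonempty thin set contributes at most
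$$(1+o(1))\,\delta r|F|\,f\big((1-3\delta)p|F|\big)\le(1+o(1))\frac{\delta r(\ln2)^2}{(1-3\delta)p}$$
to the total cost of $G$. The average cost is thus at most
$$\frac1r+(1+o(1))\frac{(\ln2)^2r}{(1-3\delta)d}\le(1-\varepsilon/2)\ln n,$$
by (6). This proves the claim.

Now fix sets $F_u$ that are not a permutation of the $A_t$, and take a pair $(i,t)$ from the claim. Suppose that a column $j$ of type $t$ samples row $i$, and also samples a row of $F_u\setminus A_t$ for every $F_u\ni i$. An exact fit in which the columns of $X$ have supports $F_u$ must have $Y_{uj}=0$ for all these $u$. Then $(XY)_{ij}=0\ne M_{ij}$, so no such fit exists.

By Harris's inequality, each column of type $t$ has this property with probability at least $pe^{-c(i,t)}$. Columns are independent, so the probability that none has it is at most
$$\exp\big(-\lfloor n/r\rfloor\,p\,n^{-1+\varepsilon/2}\big)=\exp\big(-n^{\varepsilon/2-o(1)}\big).$$
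There are $2^{mr}=\exp(n^{o(1)})$ choices of supports. Hence whp every exact fit has supports $A_1,\dots,A_r$ after renumbering.

Finally, take $C$ large. Whp each column of type $t$ samples a row of $A_t$ and a row of $A_{t'}\setminus A_t$ for every $t'\ne t$, since each of these $nr$ events fails with probability at most $e^{-\delta d/2}$. Such a column of $XY$ uses only the $t$-th term.

Also, whp any two rows of $A_t$ are sampled together in some column of type $t$, since $rm^2e^{-p^2\lfloor n/r\rfloor}\to0$. Thus column $t$ of $X$ is constant on $A_t$. The positive sample in each column fixes its coefficient, and $XY=M$. ∎

### 3.3 Random Nonnegative Factors

For nearly square matrices, the union bound over all supports is too expensive. We replace it by a structural argument that applies to typical sparse factors.

Let each entry of $X^*\in\mathbb R_+^{m\times r}$ and $Y^*\in\mathbb R_+^{r\times n}$ be nonzero independently with probability $\rho=k/r$, independently of $\Omega$. The positive values are arbitrary. Put $M=X^*Y^*$ and
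$$Q=\frac{k^2n}m,\qquad d_k=\frac{(\ln2)^2r}{\ln Q}.$$

**Theorem 3.2.** *Let $m\ge r^2$, $k\to\infty$, $k=o(\sqrt r)$ and $\ln n=k^{o(1)}$. The following statements hold whp, simultaneously for all choices of the positive values.*

*(a) If $d\le(1-\varepsilon)d_k$, then $\Omega$ does not determine $M$.*

*(b) If $d\ge(1+\varepsilon)d_k$, then $\Omega$ determines $M$. Moreover, every minimizer of (1) has the same rank-one terms as $X^*Y^*$, up to order.*

Put $L=\ln n$. We write $\tilde O(x)$ for a quantity at most $L^{O(1)}x$, with constants depending only on $\varepsilon$. Thus $\tilde O(k^{-c})=o(1)$ for each fixed $c>0$.

Let $A_t$ be the support of column $t$ of $X^*$, let $B_t$ be the support of row $t$ of $Y^*$, and put $R_t=A_t\times B_t$. Put $W=\rho^2mn$. Whp the following properties hold, together with their versions for columns.

**(P1)** $|A_t|\sim\rho m$, and $|A_t\cap A_{t'}|\sim\rho^2m$ for $t\ne t'$. Each row lies in $\sim k$ of the sets $A_t$. In particular, each row of $M$ has at most $(1+o(1))rW/m$ positive entries.

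**(P2)** $\sum_{t\in T}|A\cap A_t|\le2\rho|A||T|+2L(|A|+|T|)$ for all $A\subset[m]$ and $T\subset[r]$.

Here (P1) follows from Chernoff bounds, because all the means are at least $k$, and (P2) follows from (4).

*Proof of Theorem 3.2(a).* We may take $d=(1-\varepsilon)d_k$. Whp each column has at most $(1+o(1))d$ samples. By (P1) and (3), whp each row has at most $O(Qd/r+L)\le Q$ positive samples. Since $\ln(QL)\sim\ln Q$ and $L^2=o(r)$, Theorem 2.1(ii) gives a completion of nonnegative rank less than $r$. ∎

For part (b), we may take $d=(1+\varepsilon)d_k$. Put
$$D=pn\ge d,\qquad \mu=pW,\qquad \ell=8L/p.$$
For large $r$, we have
$$\frac r{3L}\le d\le r,\qquad \rho\le\frac1k,\qquad \rho d\ge\frac k{3L},\qquad \rho\ell\ge8Lk,\qquad \frac{r\ell}m\le24L^2.\tag{10}$$
In particular, $\ell=\tilde O(\rho m/k)$.

A rectangle $A\times B$ is *admissible* if it contains no sampled zero of $M$. In this subsection it is *fat* if $|A|,|B|\ge\ell$, and *thin* otherwise. Given supports satisfying (P1) and (P2), the following properties and their transposes hold whp.

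**(P3)** $|\Omega\cap(A\times B)|\le1.1p|A||B|+20L(|A|+|B|)$ for all $A$ and $B$.

**(P4)** For every $t$ and every row $i$, the set $\{i\}\times B_t$ contains $\sim\rho D$ samples. So does its part outside $\bigcup_{t'\ne t}R_{t'}$.

**(P5)** At least half the entries of every fat admissible rectangle are positive.

Property (P3) is (4). For (P4), note that the other rectangles cover only $O(k\rho^2n)=o(\rho n)$ entries of $\{i\}\times B_t$, and apply Chernoff bounds. For (P5), a fat rectangle with at least $|A||B|/2$ zeros is admissible with probability at most $e^{-p|A||B|/2}\le n^{-2(|A|+|B|)}$. A union bound finishes the argument.

Call an entry *private* to $t$ if it lies in $R_t$ and in no other $R_{t'}$. Each $t$ has $\sim W$ private entries and $\sim\mu$ private samples.

A *cover* is a list of $r$ admissible rectangles, possibly empty, that together contain all positive samples. The supports of the rank-one terms of any exact fit form a cover. The next three lemmas show that $R_1,\dots,R_r$ is the only cover.

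We first record a consequence of (P2). For $|A|\ge2L/\rho$, put $a_t=|A\cap A_t|/|A|$ and $H(A)=\{t:a_t>6\rho\}$. Property (P2) gives $\sum_{t\in H(A)}a_t\le3\rho|H(A)|+2L$, and therefore
$$\sum_{t\in H(A)}a_t\le4L.\tag{11}$$
We define $b_t$ and $H(B)$ for a set of columns in the same way.

A set of rows has *order one* if it is a union of at most $L^5$ sets $A_t$ and at most $L^5\ell$ further rows. It has *order two* if the same holds with intersections $A_t\cap A_{t'}$, $t\ne t'$, in place of the $A_t$. Such sets have sizes $\tilde O(\rho m)$ and $\tilde O(\rho m/k)$, respectively. Define the same notions for columns. A *fringe* is a set
$$(A^{(2)}\times B^{(1)})\cup(A^{(1)}\times B^{(2)}),$$
where the superscripts give the orders. There are $\exp(\tilde O(\ell))$ fringes, and this family does not depend on $\Omega$. Each fringe has $\tilde O(W/k)$ entries. By (P3) and (10), it has $\tilde O(\mu/k)$ samples.

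**Lemma 3.1.** *Under (P1)–(P5), every fat admissible rectangle is contained in the union of one $R_t$ and one fringe.*

*Proof.* Let $A\times B$ be fat and admissible. By (P5) and (11),
$$\frac12\le\sum_ta_tb_t\le36\rho^2r+48\rho L+\sum_{t\in H(A)\cap H(B)}a_tb_t.$$
The first two terms on the right are $o(1)$. Put $\tau=1/(32L)$. If $\min(a_t,b_t)<\tau$ for all $t$, the last sum is at most $8L\tau=1/4$. Hence some $t$ has $a_t,b_t\ge\tau$.

Put $T(B)=\{t:b_t\ge\tau\}$. By (11), $|T(B)|\le128L^2$. The preceding conclusion fails for the admissible rectangle $(A\setminus\bigcup_{t\in T(B)}A_t)\times B$, so that rectangle is thin. Thus every fat admissible rectangle satisfies
$$\Big|A\setminus\bigcup_{t\in T(B)}A_t\Big|<\ell.\tag{12}$$
By (12) and its transpose, both $A$ and $B$ lie in sets of order one.

Let $T_0=\{t:|B\setminus B_t|<\ell\}$. If $|T_0|\ge2$, then $B$ lies in a set of order two, and $A\times B$ lies in a fringe.

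Otherwise, consider $t\in T(B)\setminus T_0$. The rectangle $A\times(B\setminus B_t)$ is fat and admissible, and $t\notin T(B\setminus B_t)$. By (12), all but $\ell$ rows of $A\cap A_t$ lie in a union of at most $128L^2$ intersections $A_t\cap A_{t'}$ with $t'\ne t$. Consequently, $A\setminus\bigcup_{t\in T_0}A_t$ lies in a set of order two.

If $T_0$ is empty, $A\times B$ again lies in a fringe. If $T_0=\{t\}$, its part outside $R_t$ is
$$\big((A\setminus A_t)\times B\big)\cup\big(A\times(B\setminus B_t)\big),$$
which lies in a fringe. ∎

For each fat admissible rectangle, fix such a fringe and such an index $t$. We call $t$ its *label*.

**Lemma 3.2.** *Under (P1)–(P5), a cover either consists of $R_1,\dots,R_r$ or has at least $r/L^3$ thin rectangles.*

*Proof.* First let $A\times B$ be thin, say with $|A|<\ell$, and let $T\subset[r]$. By (P4), (P2) and (10), the number of its samples in $\bigcup_{t\in T}R_t$ is at most
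$$2\rho D\sum_{t\in T}|A\cap A_t|\le2\rho D\ell\,(3\rho|T|+2L)\le\Big(\frac{48L|T|}d+\tilde O(1/k)\Big)\mu.\tag{13}$$
The final bound also holds when $|B|<\ell$, since $D\ge d$. Together with Lemma 3.1, this shows that every admissible rectangle has $\tilde O(\mu)$ samples.

Call a rectangle of the cover *principal* for $t$ if it contains more than two thirds of the private samples of $t$. A thin rectangle is never principal, by (13). A fat one can be principal only for its label. Choose one principal rectangle for every index that has one, and let $U$ be the set of remaining indices. Exactly $|U|$ rectangles are unchosen.

Let $A\times B$ be chosen for $t$. Let $\lambda_t$ count the private samples of $t$ that it misses, and let $g_t$ count its samples outside $R_t$. We show that the gain $g_t$ is much smaller than the loss $\lambda_t$. Put $A'=A\setminus A_t$, $B'=B\setminus B_t$ and $B''=B_t\setminus B$. By (P4),
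$$|B''|\le(1+o(1))\frac{\lambda_t}{\rho d}\le\Big(\frac13+o(1)\Big)\rho n.\tag{14}$$
Every row of $A'$ has $\sim\rho D$ sampled zeros in the columns $B_t$. By admissibility, these all lie in the columns $B''$. So (P3) and (14) give
$$(1-o(1))\rho D|A'|\le0.4\rho D|A'|+20L|B''|.$$
Combining this with (14), and then transposing, we obtain
$$|A'|+|B'|=O\Big(\frac{L\lambda_t}{\rho^2dD}\Big).\tag{15}$$
In particular, both sizes are $O(L/p)$. Hence (P3) and (P4) give
$$g_t\le2\rho D|A'|+2\rho d|B'|+O(L)(|A'|+|B'|)=\tilde O(\lambda_t/k).$$

Every missed private sample lies in another chosen rectangle or in an unchosen one. Therefore $\sum\lambda_t\le\sum g_t+\tilde O(|U|\mu)$, which implies
$$\sum\lambda_t=\tilde O(|U|\mu),\qquad\sum g_t=\tilde O(|U|\mu/k).\tag{16}$$
If $U=\emptyset$, all $\lambda_t$ vanish. Then (14), its transpose and (15) show that the cover is $R_1,\dots,R_r$.

Suppose $U\ne\emptyset$, and let $s\le|U|$ be the number of thin rectangles. Consider the $\sim|U|\mu$ private samples of the indices in $U$. By (16), the chosen rectangles contain $o(|U|\mu)$ of them. Each unchosen fat rectangle contains at most $(2/3+o(1))\mu$ of them, by Lemma 3.1 and the definition of $U$. Applying (13) to the thin rectangles, we get
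$$\Big(\frac13-o(1)\Big)|U|\le s\,\frac{48L|U|}d.$$
Thus $s\ge d/(150L)\ge r/L^3$. ∎

The last lemma is where the value of the threshold enters.

**Lemma 3.3.** *Whp there is no cover with at least $r/L^3$ thin rectangles.*

*Proof.* Fix supports satisfying (P1) and (P2). A *record* consists of the following data:

* an integer $s$ with $r/L^3\le s\le r$;
* $s$ sets of size less than $\ell$, each a set of rows or a set of columns;
* $r-s$ labels and $r-s$ fringes.

When (P3)–(P5) hold, any cover in question has a record, formed from a short side of each thin rectangle and the label and fringe of each fat one. By (10), there are $\exp(\tilde O(r\ell))=\exp(\tilde O(m))$ records.

We fix a record and bound the probability that some cover has it. In this calculation $\Omega$ is not conditioned on (P3)–(P5).

*Step 1: entries that only thin rectangles can cover.* Choose $s$ indices that are not labels, and start with their $\sim sW$ private entries. We make three deletions.

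First, delete the entries in the recorded fringes. There are $\tilde O(rW/k)=o(sW)$ of them.

Second, call a row or column *heavy* if it belongs to more than $L^3$ recorded sets. There are at most $s\ell/L^3$ heavy rows and columns. By (P1) and (10), they contain $O(sW/L)$ positive entries. Delete these entries, and remove the heavy rows and columns from all recorded sets. From now on we use the reduced sets, and we ignore empty ones.

Third, for every recorded row set $F$, delete the entries in $F\times\{j\}$ whenever more than $\delta|F|$ entries of $M$ in $F\times\{j\}$ are positive. Do the same for column sets. We check that one set $F$ deletes $\tilde O(W/k)$ entries.

If $|F|<2L/\rho$, its rows contain only $\tilde O(rW/(\rho m))=\tilde O(W/k)$ positive entries, since $m\ge r^2$. Otherwise, with $a_t=|F\cap A_t|/|F|$, the positive fraction of $F\times\{j\}$ is at most
$$12\rho k+\sum_{t\in H(F):\,j\in B_t}a_t.$$
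The first term is $o(1)$. By (11), the second term sums to $O(L\rho n)$ over $j$. So $\tilde O(\rho n)$ columns are affected, and $\tilde O(\ell\rho n)=\tilde O(W/k)$ entries are deleted. The argument for column sets is the same.

Let $G$ be the remaining set. It depends only on the supports and the record, and
$$|G|\sim sW,\qquad p|G|\sim\frac{sd}{r^2}\,mQ\ge\frac{mQ}{3L^4}.\tag{17}$$

For $e=(i,j)\in G$, each recorded row set $F\ni i$ gives a *witness set*, namely the zero entries of $M$ in $F\times\{j\}$. Each recorded column set $F\ni j$ similarly gives the zero entries in $\{i\}\times F$. There are at most $2L^3$ witness sets for $e$, and the one given by $F$ has at least $(1-\delta)|F|$ entries.

Call $e$ *blocked* if it is sampled and each of its witness sets contains a sample. A blocked entry lies in no admissible rectangle described by the record. It therefore rules out every cover with that record.

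*Step 2: many entries have small cost.* Define
$$c(e)=\sum_Ff\big((1-3\delta)p|F|\big),$$
where $F$ ranges over the recorded sets containing the row or the column of $e$. By (P1) and (5), one row set contributes at most
$$(1+o(1))\frac{rW}m\cdot\frac{(\ln2)^2}{(1-3\delta)p}$$
to $\sum_{e\in G}c(e)$. The same bound holds for a column set, since $n\ge m$. There are at most $s$ sets, so (6) and (17) show that the average cost is at most $(1-0.6\varepsilon)\ln Q$. By Markov's inequality, at least an $\varepsilon/10$ fraction of $G$ satisfies
$$c(e)\le(1-\varepsilon/2)\ln Q.\tag{18}$$

*Step 3: sequential exposure.* Put $N=\lceil mQ^{1-\varepsilon/4}\rceil$. Since $Q\ge k^2$, (17) gives $N=o(p|G|)$. The probability that $G$ has fewer than $N$ samples is at most $e^{-p|G|/8}$.

Condition on the number of samples in $G$, assumed to be at least $N$, and reveal $N$ of them in random order. Each is uniform among the entries of $G$ not yet revealed. After revealing one, inspect which entries of its witness sets are sampled, and mark all entries of those sets as *used*. Witness sets are disjoint from $G$. Given the history, the unused zero entries are therefore still sampled independently with probability $p$.

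At most $2L^3\ell N$ entries are ever used. At a given time, call $e\in G$ *spoiled* if, for some $F$, its witness set has more than $\delta|F|$ used entries. A set $F\times\{j\}$ with $u>\delta|F|$ used entries spoils at most $|F|<u/\delta$ entries, and likewise for $\{i\}\times F$. Each used entry lies in at most $2L^3$ such sets. By (17), the number of spoiled entries is always
$$\tilde O(\ell N)=\tilde O\big(|G|Q^{-\varepsilon/4}\big)=o(|G|).$$

Hence, at every step, the next entry is unspoiled and satisfies (18) with conditional probability at least $\varepsilon/20$. Each of its witness sets then has at least $(1-2\delta)|F|$ unused entries. By Harris's inequality, it is blocked with conditional probability at least $e^{-c(e)}\ge Q^{-1+\varepsilon/2}$.

The probability that no entry is blocked is thus at most
$$e^{-p|G|/8}+\Big(1-\frac\varepsilon{20}Q^{-1+\varepsilon/2}\Big)^N\le2\exp\Big(-\frac\varepsilon{20}\,mQ^{\varepsilon/4}\Big).$$
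Since $Q^{\varepsilon/4}$ exceeds every fixed power of $L$, the sum over all $\exp(\tilde O(m))$ records tends to zero. ∎

*Proof of Theorem 3.2(b).* By Lemmas 3.2 and 3.3, whp the only cover is $R_1,\dots,R_r$. This event involves only the supports and $\Omega$. On it, the rank-one terms of any exact fit can be ordered so that term $t$ has support $R_t$. That term agrees with the true term on all private samples of $t$.

These samples form a connected bipartite graph on $A_t$ and $B_t$. To see this, let a component have vertex classes $A$ and $B$ and have $z$ edges. By (P4), $z\sim\rho D|A|$ and $z\sim\rho d|B|$, so $L(|A|+|B|)=o(z)$. Property (P3) now gives $z\le(1.1+o(1))p|A||B|$. Hence $|B|>|B_t|/2$, and there is only one component.

On each edge, $X_{it}/X^*_{it}=Y^*_{tj}/Y_{tj}$. By connectivity, this ratio is constant. The two rank-one terms are therefore equal. ∎

### 3.4 The Optimal Number of Samples

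We now combine the two constructions with Theorem 2.2.

**Corollary 3.1.** *Let $r^2\le m\le r^\alpha$ and $\ln n=o(\sqrt r)$. If $d\le(1-\varepsilon)d_*$, whp no matrix is determined. There is a matrix with rank and nonnegative rank $r$ that is determined whp if $d\ge(1+\varepsilon)d_*$.*

*Proof.* The first statement is Theorem 2.2(a). For the second, we distinguish two ranges of $n$.

If $\ln n>\ln^2r$, apply Theorem 3.1. Its hypotheses hold because $\ln m=o(\ln n)$, $d_*\ge(\ln2)^2r/\ln n$ and $d_*/\ln n\to\infty$.

If $\ln n\le\ln^2r$, apply Theorem 3.2(b) with $k=\sqrt r/\ln r$ and with $\varepsilon/2$ in place of $\varepsilon$. Here $d_k\sim d_*$. By averaging, we can fix supports that satisfy (P1) and for which recovery holds whp over $\Omega$. Every $A_t$ and $B_t$ has at least $r$ elements, so both families have systems of distinct representatives. Generic positive values then give both factors, and hence $M$, rank $r$. ∎

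**Corollary 3.2.** *Let $r^2\le m\le r^\alpha$ and $n\le e^r$. Up to factors depending only on $\alpha$, the least $d$ at which some matrix of rank $r$ is determined whp is*
$$\frac r{\ln(rn/m)}+\ln n.$$
*In particular, $d=O(\sqrt r)$ suffices for some matrix with $m=r^2$ and $n=\lfloor e^{\sqrt r}\rfloor$. For every shape with $r\le m\le n$, whp no matrix is determined when $d\le\sqrt r/17$.*

*Proof.* The lower bounds are parts (c) and (b) of Theorem 2.2. The upper bound is Corollary 3.1 when $\ln n\le\ln^2r$, and Theorem 3.1 otherwise. ∎

## 4 Conclusions

Nonnegative factors can identify a matrix of rank $r$ from $o(r)$ random samples per column, which the rank constraint alone cannot do. In the range of Corollary 3.1, the limit of this advantage is $d_*$, including its constant. Below it, isolating sets fit arbitrary nonnegative data. Above it, the sampled zeros of a suitable matrix exclude every competing product.

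The matrices that attain these bounds have mostly zero entries, and the proofs use exact zeros. We have not determined the best possible saving for strictly positive or noisy data. We also make no claim that the alternating direction algorithm of [17], or any other efficient method, finds the minimizer at the threshold.
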